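# How Short an Outlier Explanation Can Be Found?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coverage-based outlier explanation describes known outliers by a set of tags. Wu, Akoglu and Davidson rank such descriptions by a minimum description length (MDL) score, but their algorithms optimize other objectives. We ask how well the score itself can be minimized in polynomial time. Consider $o$ outliers and $n$ normal instances, and let $a=\log o/\log(n/o)$. Suppose that some description covers at most half of the normal instances and costs a fraction $\beta$ of the empty description. If $a+\beta<1$, a greedy algorithm asymptotically reaches the fraction
$$a+\beta+\beta\ln\frac{1-a}{\beta}.$$
Unless NP has randomized subexponential-time algorithms, this curve is optimal at every point, and no constant fraction of the cost can be saved when $a+\beta\ge1$. Hence there is a sharp threshold at $o=\sqrt n$. We also determine the curve for one group among several, and show that the best approximation factor is essentially $\sqrt o$.

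## 1 Introduction

Outlier explanation starts from a data set whose outliers are already known, and looks for a readable account of what sets them apart. In the model of Wu, Akoglu and Davidson [1], this account is a set of tags. It should be short, cover the outliers, and avoid the other instances.

**Evaluation versus Optimization.** These goals conflict, so [1] merges them into one score: the number of bits needed to send the tags and then correct their mistakes. The score decides which method wins a comparison, and it selects each method's parameters. Yet it is lowered only indirectly, by sweeping the parameters of other objectives. We ask the direct question. *If the outliers have a short explanation, how short an explanation can we find?*

**What the Answer Depends On.** Hardness of counting errors does not settle this question. Once wrongly covered instances outnumber the outliers, the score depends only logarithmically on their number. A description can therefore make polynomially more errors than the optimum and still compress well. For a single group, we show that an efficient algorithm suffers exactly two losses. It pays $\log o$ extra bits per covered outlier, because it cannot find tags whose errors fall on the same instances. It also suffers the diminishing returns of greedy coverage. The first loss consumes the whole saving of $\log(n/o)$ bits per outlier when $o=\sqrt n$.

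We make the following contributions.

- We determine the best polynomial-time guarantee as a function of the optimal score and the rarity of the outliers (Theorems 3.1 and 4.3).
- We extend this to multiple groups. For a group holding a fixed share $\pi$ of all outliers, the threshold is $n^{\pi/2}$ (Theorems 3.4 and 4.3).
- We show that the same algorithm is a $\tilde O(\sqrt o)$-approximation, and that the exponent is optimal (Theorems 3.2 and 4.4).

## 2 Related Work

The closest algorithmic work is x-PACS [2], which selects subspace rules under an MDL objective by submodular maximization. Its encoding is different, and its guarantee does not concern the score of [1]. MDL is common in pattern mining [3], and finding MDL-optimal subgroup lists is NP-hard [4]. Approximation algorithms for cluster descriptors [5] minimize the number of tags. We know of no earlier approximation or inapproximability result for the score studied here.

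The error-counting objectives of [1] are relatives of positive-negative partial set cover [6] and red-blue set cover. With $d$ sets, the latter has a $\tilde O(d^{1/3})$-approximation [8], and is NP-hard to approximate within $2^{\log^{1-\epsilon}d}$ [9]. A subpolynomial gap in cross coverage moves the score by a vanishing fraction of the empty description's cost. Our lower bound therefore needs a stronger gap, which we prove as an auxiliary lemma.

Several ingredients are borrowed. Discarding tags with many errors follows Peleg [7]. Lemma 4.2 is the coverage case of the greedy bound of Jin et al. [10]. We use Feige's coverage hardness [11] in the form given by Ezra, Feldman and Schlesinger [12], and balance it against a linear cost as Guha and Khuller do [13]. The auxiliary lemma combines hash trees over a PCP [14], codes that separate short lists [15], and random dispersers and sampling [16, 17].

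## 3 Problem Definition and Formulation

The score of [1] is a sum over outlier groups, and each term depends only on that group's description. It therefore suffices to minimize one term.

### 3.1 Notations

- $\mathcal O$ is the group to be explained, and $o=|\mathcal O|\ge2$.
- There are $o'$ outliers in other groups and $n\ge2o$ normal instances. Let $M=n+o+o'$.
- $\mathcal T$ is the set of $d$ tags, given by its instance-tag matrix. A *description* $Y\subseteq\mathcal T$ covers the instances that carry at least one of its tags.
- Tag $t$ costs $c_t\ge1$ bits, and $c(Y)=\sum_{t\in Y}c_t$. In [1], a tag consisting of one of $d$ features costs $\log d+O(1)$. Our algorithm allows arbitrary costs.
- $Y$ covers $p$ members of $\mathcal O$, $z$ other outliers and $u$ normal instances. Let $v=o-p$ and $N=p+z+u$.
- Logarithms are binary. Let $\ell=\log(n/o)$, $B=o\ell$ and $a=(\log o)/\ell$.

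### 3.2 Description Length Minimization

The score is
$$\mathrm{MDL}(Y)=c(Y)+\log\binom{M-N}{v}+\log\binom Nu+\log\binom Nz+\log^\star v+\log^\star u+\log^\star z .$$
Here $\log^\star$ is a code length for integers, and we use only that $0\le\log^\star k=O(\log(k+2))$. The empty description costs $B$ up to lower-order terms (Lemma 4.1).

Call $Y$ *selective* if $u\le n/2$. This excludes descriptions that identify the outliers by covering everything else. Let OPT be the least score of a selective description. Define
$$F(a,\beta)=\inf_{x\ge0}\big[\beta x+a(1-e^{-x})+e^{-x}\big]=\begin{cases}a+\beta+\beta\ln\frac{1-a}{\beta}&\text{if }a+\beta<1,\\ 1&\text{otherwise,}\end{cases}$$
with $F(a,0)=\min\{a,1\}$. This function is continuous and nondecreasing in both arguments. For a single group with $\mathrm{OPT}=\beta B$, our algorithm asymptotically achieves $F(a,\beta)B$. The table gives some values of $F$.

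| outliers | $\beta=0$ | $\beta=0.1$ | $\beta=0.25$ | $\beta=0.5$ |
|---|---|---|---|---|
| $o=n^{1/5}$ | 0.25 | 0.55 | 0.77 | 0.95 |
| $o=n^{1/3}$ | 0.50 | 0.76 | 0.92 | 1 |
| $o=n^{1/2}$ | 1 | 1 | 1 | 1 |

**Complexity Results.** We call a task *hard* if a randomized polynomial-time algorithm for it would imply $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\nu^\zeta})$ for every $\zeta>0$, where $\nu$ is the input length. All fixed parameters below are rational. The next three results concern a single group ($o'=0$), and their proofs are in the supplementary section.

**Theorem 3.1.** *Fix $a,\beta,\epsilon_0>0$. On instances with $n=\lceil o^{1+1/a}\rceil$, it is hard to distinguish between the following cases:*

1. *$\mathrm{OPT}\le\beta B$.*
2. *Every description has score at least $(F(a,\beta)-\epsilon_0)B$.*

*This holds even if every tag is a single feature, every description is selective, and $d\le2^{\log^4o}$.*

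**Theorem 3.2.** *For every $\epsilon_0>0$, it is hard to approximate OPT within $o^{1/2-\epsilon_0}$, even when $n=2o$.*

Some restriction such as selectivity is necessary for any positive result on compression.

**Proposition 3.3.** *Fix $a,\epsilon_0>0$. On instances with $n\sim o^{1+1/a}$, it is hard to distinguish whether the least score over all descriptions is at most $\epsilon_0B$ or at least $(1-\epsilon_0)B$.*

### 3.3 Extensions to Multiple Outlier Groups

Suppose that $o'\le\mu o$ for a constant $\mu\ge0$. Define
$$F_\mu(a,\beta)=\max_{0\le\sigma\le\beta}\ \min\big\{1,\ 2\mu(a+\sigma)+F(a+\sigma,\beta-\sigma)\big\}.$$
Since $1-e^{-x}\le x$, we have $F(a+\sigma,\beta-\sigma)\le F(a,\beta)$. Hence $F_0=F$.

**Theorem 3.4.** *For every fixed $\mu\ge0$, Theorem 3.1 holds for instances with $o'=\lfloor\mu o\rfloor$, with $F_\mu$ in place of $F$.*

As $\beta\to0$, the curve tends to $\min\{1,(1+2\mu)a\}$. In terms of the group's share $\pi=1/(1+\mu)$, this is below 1 exactly when $o<n^{\pi/2}$. For $K$ equal groups, the threshold is $n^{1/(2K)}$. Above it, an almost perfectly explainable group cannot be efficiently distinguished from an incompressible one.

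## 4 Approximation Methods

We treat multiple groups directly, since a single group is the case $\mu=0$.

**Algorithm 1: Greedy-MDL**

1. Set $Y_{\rm best}=\emptyset$.
2. For each $U\in\{0,1,2,4,\dots,2^{\lceil\log M\rceil}\}$, run lines 3–6.
3. Keep the tags that cover at most $U$ instances outside $\mathcal O$, and set $Y=\emptyset$.
4. While some kept tag covers a new member of $\mathcal O$, run lines 5–6.
5. Add to $Y$ the kept tag of least *price*, that is, cost per newly covered member of $\mathcal O$.
6. If $Y$ is selective and $\mathrm{MDL}(Y)<\mathrm{MDL}(Y_{\rm best})$, set $Y_{\rm best}=Y$.
7. Return $Y_{\rm best}$.

Line 2 guesses the cross coverage of the optimum, and line 3 removes the tags that exceed it. Lines 4–5 run greedy set cover. We call the successive values of $Y$, including $\emptyset$, the *prefixes* of the run. Each has at most $o$ tags. The algorithm has no parameters, and takes $O(dM\log M)$ operations besides evaluating the score.

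### 4.1 The Compression Curve

**Analysis.** Constants in this subsection may depend on $\mu$. For a description $Y$, let
$$s=\log(1+u/o),\qquad A(Y)=c(Y)+(p+2z)s+v\ell .$$

**Lemma 4.1.** *If $Y$ is selective, then $|\mathrm{MDL}(Y)-A(Y)|=O(o+\log n)=O(1/\ell+1/o)B$.*

*Proof.* Let $0\le k\le m$ and $k\le(1+\mu)o$. We claim that
$$\log\binom mk=k\log(1+m/o)\pm O(o).$$
This is trivial for $k=0$. Otherwise use $(m/k)^k\le\binom mk\le(em/k)^k$. The upper bound follows from $k\log(eo/k)\le o\log e$. The lower bound follows from
$$\frac mk\ge\max\Big\{1,\frac m{(1+\mu)o}\Big\}\ge\frac{1+m/o}{2+\mu}.$$

Apply the claim to $\binom Nu=\binom N{p+z}$, to $\binom Nz$, and to $\binom{M-N}v$. We have $1+N/o=\Theta(1+u/o)$, and selectivity gives $1+(M-N)/o=\Theta(n/o)$. The $\log^\star$ terms add $O(\log n)$. The last equality of the lemma uses $\log n=\ell+\log o$. ∎

Fix an optimal selective description $Y^*$, and mark its quantities with a star. Consider the run with the least $U\ge u^*+z^*$. It keeps every tag of $Y^*$, and $U\le2(u^*+z^*)$.

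**Lemma 4.2.** *If a prefix of this run covers $p<p^*$ outliers, the next tag has price at most $c^*/(p^*-p)$. Moreover, for all $g>0$ and $x\ge0$, some prefix satisfies*
$$gp-c(Y)\ge gp^*(1-e^{-x})-xc^* .$$

*Proof.* The tags of $Y^*$ cover at least $p^*-p$ new outliers at total cost $c^*$. Averaging gives the first claim.

If $gp^*\le c^*$, the empty prefix gives the second claim. Otherwise, let $\psi(\xi)=g-c^*/(p^*-\xi)$. This function decreases on $[0,p^*)$ and changes sign at $\xi_0=p^*-c^*/g$.

Take the first prefix with $p\ge\xi_0$. A step from coverage $p_i<\xi_0$ to $p_{i+1}$ raises $gp-c(Y)$ by at least $(p_{i+1}-p_i)\psi(p_i)$. Therefore
$$gp-c(Y)\ge\int_0^{\xi_0}\psi\ \ge\int_0^{p^*(1-e^{-x})}\psi=gp^*(1-e^{-x})-xc^*.\qquad∎$$

**Theorem 4.3.** *Let $o'\le\mu o$ and $\beta=\mathrm{OPT}/B$. Algorithm 1 returns a selective description of score at most*
$$\big(F_\mu(a,\beta+\delta)+\delta\big)B,\qquad\text{where }\delta=O(1/\ell+1/o).$$

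*Proof.* Put $\gamma=c^*/B$, $f=p^*/o$ and $\sigma=s^*/\ell$. Selectivity and $n\ge2o$ give $\sigma\le1$. By Lemma 4.1, for a suitable $\delta$,
$$\gamma+\sigma+(1-f)(1-\sigma)=\gamma+f\sigma+1-f\le\beta+\delta.\tag{1}$$
In particular, $\sigma\le\beta+\delta$.

Let $h=\log\big(4(1+\mu)(o+u^*)\big)$, so that $h/\ell=a+\sigma+O(1/\ell)$. If $h\ge\ell$, then $F_\mu(a,\beta+\delta)\ge\min\{1,a+\sigma\}\ge1-O(1/\ell)$, and the empty description suffices.

Suppose that $h<\ell$. Every prefix has $u\le oU\le o2^{h-1}<n/2$, so it is selective and has $s\le h$. With $g=\ell-h$, this gives
$$A(Y)\le B+2\mu oh-\big(gp-c(Y)\big).$$
By Lemma 4.2, for each $x\ge0$ some prefix satisfies
$$\begin{aligned}\frac{A(Y)}B&\le1+2\mu\frac h\ell+x\gamma-f\Big(1-\frac h\ell\Big)(1-e^{-x})\\&\le2\mu\frac h\ell+x\big[\gamma+(1-f)(1-\sigma)\big]+\frac h\ell(1-e^{-x})+e^{-x}.\end{aligned}$$
The second line uses $1-h/\ell\le1-\sigma$ and $1-e^{-x}\le x$. By (1), the bracket is at most $\beta+\delta-\sigma$. Taking the infimum over $x$, the best prefix has
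$$A(Y)/B\le2\mu(a+\sigma)+F(a+\sigma,\beta+\delta-\sigma)+O(1/\ell).$$
Also $A(\emptyset)=B$. Since $F_\mu$ is nondecreasing in $\beta$, Lemma 4.1 finishes the proof after we enlarge the constant in $\delta$. ∎

### 4.2 The Approximation Factor

The next bound is useful when OPT is far below $B$. It needs no assumption on $o'$.

**Theorem 4.4.** *Algorithm 1 returns a score of $O(\log M)\cdot\min\{o,\ \mathrm{OPT}^2\log o\}$. Its approximation factor is therefore $O(\sqrt{o\log o}\,\log M)$.*

*Proof.* The empty description costs $O(o\log M)$, so we may assume $\mathrm{OPT}<o/2$. Since $\binom mk\ge2^{\min\{k,m-k\}}$, every selective description satisfies
$$\mathrm{MDL}(Y)\ge c(Y)+v+\min\{p,u\}+\min\{p,z\}.\tag{2}$$
Thus $p^*>o/2$ and $\mathrm{OPT}\ge1$, and each of $c^*,v^*,u^*,z^*$ is at most OPT.

Take the first prefix with $p\ge p^*$. By Lemma 4.2, its tags before the last cost at most $c^*(1+\ln o)$ in total. The last tag costs at most $c^*(1+v^*)$. As costs are at least 1, the prefix has $O(\mathrm{OPT}\log o)$ tags. Each covers at most $U\le4\,\mathrm{OPT}$ instances outside $\mathcal O$. Hence
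$$c(Y)+u+z+v=O(\mathrm{OPT}^2\log o),$$
and the score is $O(\mathrm{OPT}^2\log o\log M)$. If this prefix is not selective, then $o<u$, and the empty description meets the same bound.

The approximation factor follows by bounding the minimum by the geometric mean. ∎

## 5 Conclusion

We determined how much of the compression available under the score of [1] can be recovered in polynomial time. One greedy algorithm attains both the optimal curve and the optimal approximation exponent. These are worst-case results, and we report no experiments. Our hard instances have quasi-polynomially many tags in the number of instances. The curve for a fixed polynomial number of tags remains open.

## Supplementary: Proofs of the Complexity Results

We use two published results.

**PCP theorem** [18]. There is an $\eta>0$ such that it is NP-hard to distinguish satisfiable 3CNF formulas (YES) from those in which every assignment violates at least an $\eta$ fraction of the clauses (NO).

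**Coverage hardness** ([12, Proposition 3.2], extending [11]). Fix $0<\epsilon<1/e$ and $X>1$. Given a set system $\mathcal S$ and an integer $\kappa$, it is NP-hard to distinguish between the following cases.

- YES: some $\kappa$ sets cover the universe.
- NO: for all $x\le X$, any $x\kappa$ sets cover at most a $1-e^{-x}+\epsilon$ fraction of it.

### A. Test Systems

A *test system* on $[L]=\{1,\dots,L\}$ is a list of tests. Each test has a family of subsets of $[L]$, called its *views*. A set *passes* a test if it contains one of the test's views.

**Lemma A.1.** *Fix $0<\epsilon<1/e$ and an integer $m\ge2$. Given a formula of size at most $\nu$, put $w=\lceil\nu^{1/m}\rceil$ and $L=2^{w\lceil m/\epsilon\rceil}$. Let $12L/\epsilon\le\theta\le L^{O(1)}$. In randomized time $2^{O(w^3)}$ one can build $\theta$ tests on $[L]$ such that, for large $\nu$:*

- *In the YES case, some set of size at most $L^\epsilon$ passes every test.*
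- *In the NO case, with probability tending to 1, every set that passes at least $\epsilon\theta$ tests has size greater than $(1-\epsilon)L$.*

*Proof.* Let $\mathbb F$ be the field of size $q=2^w$, and let $I=\{0,\dots,w-1\}$. Index the variables by distinct strings in $I^m$. A *label* is a polynomial $P$ over $\mathbb F$ of degree less than $w$, and $P[i]$ is its $i$-th coefficient. There are $2^{w^2}$ labels.

*Step 1: nodes.* A node of height $h\in\{0,\dots,m-1\}$ is a pair $(r;y)$ with $r\in\mathbb F^h$ and $y\in I^{m-1-h}$. There are at most $mq^{m-1}$ nodes. A labeling of the nodes gives the variable with index $yi$ the value $P_{\emptyset;y}[i]$. The consistency equations between adjacent heights are
$$P_{r;yi}(\rho)=P_{r\rho;y}[i]\qquad(\rho\in\mathbb F,\ i\in I).\tag{3}$$
An assignment, with unused indices set to 0, fixes the labels of height 0. Equation (3) then defines an *honest* label at every node.

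*Step 2: a random test.* Let $j=4\lceil m/\epsilon\rceil+2$. Draw sets $R_1,\dots,R_{m-1}$, each from $j$ independent uniform samples of $\mathbb F$. Independently draw $k$ uniform clauses, where $k=O(w)$ is fixed below.

The test's nodes are the pairs $(r;y)$ with $r\in R_1\times\dots\times R_h$ and $y$ a prefix of the index of a variable in a drawn clause. There are $O(k)$ of them. An *opening* labels these nodes so that (3) holds among them and the drawn clauses receive satisfying Boolean values. There are $2^{O(w^3)}$ openings.

We claim the following in the NO case. For any fixed set $\mathcal P$ of at most $L$ labels, the probability that some opening uses only labels from $\mathcal P$ is at most $\epsilon/2$.

Two distinct labels agree at fewer than $w\le\sqrt q$ points. So the probability that two members of $\mathcal P$ agree on all of some $R_h$ is at most $mL^2q^{-j/2}=m/q\le\epsilon/4$. Fix $R_1,\dots,R_{m-1}$ for which this does not happen.

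The test has at most $j^{m-1}$ nodes of height $m-1$, and they do not depend on the clauses. For each labeling $\Lambda$ of these nodes by members of $\mathcal P$, decode downward as follows. For $r\in R_1\times\dots\times R_h$ and every string $yi$ of length $m-1-h$, give the node $(r;yi)$ the member of $\mathcal P$ that satisfies (3) for all $\rho\in R_{h+1}$. At most one member does. Leave the label undefined if none does, or if a required higher label is undefined. At height 0 we obtain an assignment, once undefined and non-Boolean values are replaced by 0. This assignment does not depend on the drawn clauses.

If $(r;yi)$ is a node of the test, then so is $(r\rho;y)$ for each $\rho\in R_{h+1}$. By downward induction, an opening inside $\mathcal P$ with top labels $\Lambda$ agrees with the decoding of $\Lambda$. The decoded assignment must then satisfy all $k$ clauses. A union bound over $\Lambda$ bounds the probability of this by $L^{j^{m-1}}(1-\eta)^k$. This is at most $\epsilon/4$ for a suitable $k=O(\log L)=O(w)$, which proves the claim.

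*Step 3: hashing.* Map every label to $D=\lceil(w^2+2)/\epsilon\rceil$ independent uniform elements of $[L]$. The view of an opening is the set of all images of its labels. The probability that some set of size at most $(1-\epsilon)L$ contains all images of $L$ distinct labels is at most
$$2^L\cdot2^{w^2L}\cdot e^{-\epsilon DL}\le2^{-L}.$$
Suppose this does not happen. By the claim, in the NO case each set of size at most $(1-\epsilon)L$ passes a random test with probability at most $\epsilon/2$.

*Step 4: sampling.* Draw $\theta$ independent tests. By the Chernoff bound, each such set passes at least $\epsilon\theta$ of them with probability at most $e^{-\epsilon\theta/6}\le e^{-2L}$. A union bound over at most $2^L$ sets proves the NO case.

In the YES case, take the honest labels of a satisfying assignment. Their images pass every test, and number at most $Dmq^{m-1}\le q^m\le L^\epsilon$. ∎

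Each reduction below takes time $2^{O(w^3)}=2^{O(\nu^{3/m})}$, and $m$ is arbitrary. This gives hardness in the sense of Section 3.2. Limits are taken as $\nu\to\infty$.

### B. Proof of Theorems 3.1 and 3.4

Theorem 3.1 is the case $\mu=0$, so we prove Theorem 3.4.

**Parameters.** Choose rationals $0<b\le a$, $\sigma\ge0$ and $\gamma>0$ such that $\sigma+\gamma<\beta$, $b+\sigma<1$, and
$$\min\{1,\ 2\mu(b+\sigma)+F(b+\sigma,\gamma)\}>F_\mu(a,\beta)-\epsilon_0/2.\tag{4}$$
To see that they exist, let $\sigma_0$ attain the maximum that defines $F_\mu$. If $a+\sigma_0<1$, take $b=a$ and $(\sigma,\gamma)$ close to $(\sigma_0,\beta-\sigma_0)$. Otherwise take $b+\sigma$ just below 1, and use $F(b+\sigma,\gamma)\ge b+\sigma$. Let $\epsilon$ be small in terms of these constants, and put $X=\ln(1/\epsilon)$.

**Construction.** From an instance of an NP-complete problem, compute a formula and a set system $(\mathcal S,\kappa)$ that are both YES or both NO. Let $\nu$ bound their sizes. Apply Lemma A.1 with $\theta=\lceil12L^{a/b}/\epsilon\rceil$.

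Create a tag $(\tau,V,S)$ for every test $\tau$, view $V$ of $\tau$, and set $S\in\mathcal S$. Add tags that cover nothing so that $\log d=\Theta(w^3)$. Each tag is its own feature, so all tags have the same cost $c=\Theta(w^3)$.

Draw a multiset $E$ of independent uniform elements from the universe of $\mathcal S$, with
$$|E|=\Big\lfloor\frac{\kappa ca}{\gamma\log\theta}\Big\rfloor=\Theta(\kappa w^2).$$
In the NO case, with probability tending to 1, any $x\kappa$ sets cover at most a $1-e^{-x}+2\epsilon$ fraction of $E$. For $x>X$ this is trivial. For $x\le X$, Hoeffding's inequality bounds the failure probability by $(\nu+1)^{X\kappa}e^{-2\epsilon^2|E|}$, which tends to 0.

Let $\mathcal O=[\theta]\times E$, $n=\lceil o^{1+1/a}\rceil$ and $o'=\lfloor\mu o\rfloor$. Since $\log|E|=O(\log\nu)$, we have $\log o\sim\log\theta=\Theta(w)$. It follows that $d\le2^{\log^4o}$ and
$$\log L\sim b\ell,\qquad\theta\kappa c\sim\gamma B,\qquad L/o\to0.\tag{5}$$

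Give each element of $[L]$ its own *block* of $\lceil o2^{\sigma\ell}\rceil$ normal instances and $\lfloor o'/L\rfloor$ other outliers. As $b+\sigma<1$, the blocks use at most $n/2$ normal instances. The tag $(\tau,V,S)$ covers the outliers $(\tau,e)$ with $e\in S$, together with the blocks of the elements of $V$. It covers nothing else.

Every description is selective. By Lemma 4.1, it suffices to estimate $A(Y)/B$.

**YES case.** Let $W$ pass all tests, with $|W|\le L^\epsilon$. For each test, choose a view inside $W$ and combine it with each of the $\kappa$ covering sets. These $\theta\kappa$ tags give
$$v=0,\qquad z\le\mu oL^{\epsilon-1},\qquad s\le\sigma\ell+\epsilon\log L+O(1).$$
By (5), $\limsup A(Y)/B\le\gamma+\sigma+\epsilon b<\beta$.

**NO case.** Let $Y$ contain $x_\tau\kappa$ tags of test $\tau$, and let $x$ be the average of the $x_\tau$. By (5), $c(Y)\ge x(\gamma-\epsilon)B$. By concavity,
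$$p/o\le1-e^{-x}+2\epsilon.\tag{6}$$

If $p<\epsilon o$, then $A(Y)\ge v\ell\ge(1-\epsilon)B$.

Otherwise $Y$ has tags from at least $\epsilon\theta$ tests. The union of its views passes these tests, so $Y$ covers more than $(1-\epsilon)L$ blocks. Hence $s\ge(b+\sigma-\epsilon)\ell$ and $z\ge(\mu-O(\epsilon))o$. Therefore
$$\frac{A(Y)}B\ge x(\gamma-\epsilon)+\Big(\frac po+2\mu\Big)(b+\sigma)+1-\frac po-O(\epsilon).$$
The right side decreases in $p$, because $b+\sigma<1$. Substituting (6) gives
$$A(Y)/B\ge2\mu(b+\sigma)+F(b+\sigma,\gamma-\epsilon)-O(\epsilon).$$
For small $\epsilon$, inequality (4) and the continuity of $F$ give $\mathrm{MDL}(Y)\ge(F_\mu(a,\beta)-\epsilon_0)B$ in both cases. ∎

### C. Proof of Theorem 3.2

Apply Lemma A.1 with $\epsilon<\epsilon_0$ and $\theta=\lceil12L/\epsilon\rceil$. Give each test $L$ outliers and each element of $[L]$ a block of $L$ normal instances. Then $o=\theta L=\Theta(L^2)$. Add untagged normal instances until $n=2o$. A single-feature tag $(\tau,V)$ covers the outliers of $\tau$ and the blocks of $V$. It costs $O(w^3)$, and every description is selective.

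In the YES case, $\theta$ tags achieve $v=0$ and $u\le L^{1+\epsilon}$. Thus $\mathrm{OPT}=O(\theta w^3+L^{1+\epsilon}\log M)=O(L^{1+2\epsilon})$.

In the NO case, every description either has $v\ge o/2$, or has $p>o/2$ and hence $u>(1-\epsilon)L^2$. By (2), $\mathrm{OPT}=\Omega(L^2)$. The gap is $\Omega(L^{1-2\epsilon})=\Omega(o^{1/2-\epsilon})$. ∎

### D. Proof of Proposition 3.3

Apply Lemma A.1 with $\epsilon<\epsilon_0/2$ and $\theta=\lceil12L/\epsilon\rceil$. Let $o=L^k$ for an integer $k\ge2+2a/\epsilon$, and let $n=\theta\lceil o^{1+1/a}/\theta\rceil$. Then $\log\theta\le\epsilon\ell$ for large $\nu$.

This time, divide the normal instances equally among the tests, and the outliers equally among the elements of $[L]$. A single-feature tag $(\tau,V)$ covers the normal instances of $\tau$ and the outliers of $V$.

In the YES case, $\theta$ tags give $u=n$ and $p\le oL^{\epsilon-1}$. Then $M-N=v$, so the score is $O(\theta w^3+(p+1)\log M)\le\epsilon_0B$.

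In the NO case, the empty description costs at least $B$. Any other description has $u\ge n/\theta$, and so
$$\log\binom Nu\ge p\log(u/o)\ge(1-\epsilon)p\ell.$$
If it has tags from at least $\epsilon\theta$ tests, then $p\ge(1-\epsilon)o$. If not, then $u\le n/2$, and $\log\binom{M-N}v\ge v(\ell-1)$. In both cases the score is at least $(1-2\epsilon)B$. ∎
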